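\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand{\nm}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent\textbf{Proof. }}

\begin{document}
\title{Near Optimal Finite Window Policies for Decentralized Stochastic Control without Predictor Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For teams that share information with a one-step delay or every $K$ steps, Mrani-Zentar and Y\"uksel showed that a sliding window of the common information is nearly as good as all of it, provided that the predictor forgets its prior uniformly over policies. We remove this hypothesis for every finite state model and, on standard Borel spaces, for every transition kernel that is a finite mixture. The measurement channels are arbitrary. A stationary policy with a window of $M$ periods then has a discounted loss of at most $C/M$, uniformly in time. For general dominated kernels, we show that stability under a single policy is enough for near optimality. The policies store a finite summary of the distant past in rare changes to the actions of one agent, from which it is recovered without error. Two examples give the limits of these results. The rate $1/M$ cannot be replaced by any faster one. On a compact state space, even with a kernel that is continuous in total variation, all window policies can fail in the absence of stability.
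\end{abstract}

\begin{IEEEkeywords}
Decentralized stochastic control, periodic sharing, finite window policies, predictor stability.
\end{IEEEkeywords}

\section{Introduction and Problem Description}

When the members of a team pool their data at regular intervals, an optimal policy depends on a common record that grows without bound. A natural remedy is to keep only the most recent part of the record. The usual justification is that old data eventually cease to matter for estimating the state. In this paper we study what a finite window can achieve when old data continue to matter.

There are $N$ agents. The state space $\mathbb X$ and the measurement spaces $\mathbb Y^i$ are standard Borel. As in the finite window analysis of \cite{MZY}, the action spaces $\mathbb U^i$ are finite. Let $\mathbb Y=\prod_i\mathbb Y^i$ and $\mathbb U=\prod_i\mathbb U^i$. The system is driven by independent noise variables and evolves according to
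\[
x_0\sim\mu,\qquad \mathbf y_t\sim Q(\cdot|x_t),\qquad x_{t+1}\sim\mathcal T(\cdot|x_t,\mathbf u_t),
\]
where $\mu$, $Q$ and $\mathcal T$ are known. The team minimizes $E[\sum_{t\ge0}\beta^tc(x_t,\mathbf u_t)]$, with $\beta\in(0,1)$ and $c$ bounded and Borel. To exclude trivial cases, we suppose that $c\not\equiv0$ and, after relabeling the agents, that $|\mathbb U^1|\ge2$. The following is in force throughout.

\begin{assumption}\label{dom}
The measures $\mu$ and $\mathcal T(\cdot|x,\mathbf u)$ are all absolutely continuous with respect to one probability measure $\lambda$.
\end{assumption}

This holds under the regularity conditions of \cite{MZY}, where $\mathbb X$ is compact and $\mathcal T$ is continuous in total variation. Indeed, one can take for $\lambda$ a mixture of $\mu$ and a countable dense family of the measures $\mathcal T(\cdot|x,\mathbf u)$.

\subsection{Information structures}

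Period $q$ consists of the times $qK,\dots,qK+K-1$, and its data are $\omega_q=(\mathbf y,\mathbf u)_{[qK,qK+K-1]}$. At a time $t$ in period $q$, Agent $i$ has the private information $(y^i_{[qK,t]},u^i_{[qK,t-1]})$ and one of two kinds of common information.
\begin{itemize}
\item[(i)] \emph{$K$-step periodic information sharing pattern (KSPISP):} the whole record $\omega_{[0,q-1]}$. The case $K=1$ is one-step delayed sharing.
\item[(ii)] \emph{Sliding memory pattern:} the window $I^M_q=\omega_{[(q-M)^+,q-1]}$.
\end{itemize}
A \emph{window policy} is a policy for (ii). It may depend on $q$ and on any randomization that is independent of the system. It is \emph{stationary} if it does not depend on $q$ and uses only fresh private randomization. Thus a stationary window policy has no period counter, no common randomness, and no memory of earlier periods other than the window.

Let $J(\pi)$ be the optimal KSPISP cost for the prior $\pi$, and let $\pi_q=P(x_{qK}\in\cdot\,|\,\omega_{[0,q-1]})$ be the predictor. The \emph{loss} of a policy $\gamma$ at period $q$ is
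\begin{equation}\label{loss}
R_q(\gamma)=E^\gamma\Big[\sum_{t\ge qK}\beta^{t-qK}c(x_t,\mathbf u_t)-J(\pi_q)\Big]\ge0 .
\end{equation}
It is the amount that the team would save by recovering the whole record at period $q$ and acting optimally from then on. Discounting alone allows $R_0$ to be made small, since nothing is forgotten during the first $M$ periods. The question of interest concerns the periods at which the window is full, and we will bound $\sup_qR_q$. Criteria of this kind go back to Sch\"al \cite{Schal}.

\subsection{Literature Review and Contributions}

Write $\Psi(\nu,\omega)$ for the predictor computed from a prior $\nu$ and a data string $\omega$. The closest work is that of Mrani-Zentar and Y\"uksel \cite[Section III]{MZY}. They replace the predictor at the start of the window by a fixed measure $\pi^*$. At a period with a full window, they bound the loss of the resulting policy by a multiple of $\sum_j\beta^{Kj}L_{q+j}$, where
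\begin{equation}\label{Lq}
L_q=\sup_\gamma E^\gamma\|\pi_q-\Psi(\pi^*,I^M_q)\|_{TV}.
\end{equation}
Their main theorem assumes that these terms vanish as $M\to\infty$, and they verify this under conditions of Dobrushin and Hilbert metric type. The argument extends the centralized theory of \cite{KY22,KY23,DKY}. Stability of the filter, either assumed or derived from observability, also underlies \cite{GMR,LZ} and the recent papers \cite{JK,HZVBL}. General finite summaries of the history are studied in \cite{SSSM,KES}. There the controller has an internal memory, which a window policy lacks.

Some results require no stability. A short window predicts the \emph{measurements} of any finite hidden Markov model well on average \cite{SKLV}, but this does not control a cost that depends on the hidden state. For finite POMDPs with the long-run average criterion, finite-state controllers are near optimal, while finite recall strategies need not be \cite{CSZ}. To our knowledge, near optimality of window policies in the sense of \eqref{loss} for all finite state models is new, even for $N=K=1$.

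We use several earlier ideas. Actions serve as memory in \cite{PMK} and in repeated games with bounded recall \cite{BCS}. Our encoding combines polynomial sequences with small correlations under shifts, in the spirit of \cite{AGM}, with the weighted majority argument \cite{LW}. Our analysis of the predictor uses Kaijser's subrectangular products \cite{Kaijser} and keeps one support for each initial state, as in \cite{CSZ}. It compares likelihoods through equivalent distributions and pairs of supports, as in \cite{CK,DK}.

\subsection{Statements of Main Results and Examples}

\begin{assumption}\label{mix}
There are probability measures $\lambda_1,\dots,\lambda_d$ on $\mathbb X$ and Borel functions $\phi_j\ge0$ such that $\mathcal T(\cdot|x,\mathbf u)=\sum_{j=1}^d\phi_j(x,\mathbf u)\lambda_j(\cdot)$.
\end{assumption}

This implies Assumption \ref{dom}. It holds whenever $\mathbb X$ is finite, with point masses for the $\lambda_j$. It involves no mixing, irreducibility, observability or continuity.

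\begin{theorem}\label{main}
Under Assumption \ref{mix}, there is a constant $C$, depending on the model, such that for every $M\ge1$ some stationary policy $\gamma$ with window length $M$ satisfies
\[
\sup_{q\ge0}R_q(\gamma)\le C/M .
\]
\end{theorem}

For general kernels, the supremum over policies in \eqref{Lq} can be replaced by one policy. Fix a prior $\pi^*$ and a Borel set $\mathcal Z$ that contains every $\pi_q$ almost surely under every policy. Let
\[
\varepsilon_\ell=\sup_{\nu\in\mathcal Z}E^{\rm unif}_\nu\|\Psi(\nu,\omega_{[0,\ell-1]})-\Psi(\pi^*,\omega_{[0,\ell-1]})\|_{TV},
\]
where $x_0\sim\nu$ and all actions are independent and uniform.

\begin{theorem}\label{single}
For every $\ell\ge1$ there is a constant $C_\ell$ such that for every $M\ge1$ some stationary policy $\gamma$ with window length $M$ satisfies
\[
\sup_{q\ge0}R_q(\gamma)\le\frac{4\|c\|_\infty\,\varepsilon_\ell}{(1-\beta)(1-\beta^K)}+\frac{C_\ell}{M}.
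\]
In particular, window policies are near optimal if $\inf_\ell\varepsilon_\ell=0$.
\end{theorem}

\begin{example}
Suppose that one joint action resets the system, in the sense that its transition law does not depend on $x$. Then $\varepsilon_\ell\le2(1-1/|\mathbb U|)^{\ell K}$, whatever the channel and the other actions are. In contrast, \eqref{Lq} also ranges over policies that never reset.
\end{example}

The next result shows that the rate in Theorem \ref{main} is the best possible for its class of models. It also shows that Assumption \ref{mix} cannot be replaced by the regularity conditions of \cite{MZY}.

\begin{theorem}\label{sharp}
Let $N=K=1$.
\begin{itemize}
\item[(i)] For every positive sequence $\delta_M\to0$, there is a model with six states, two actions and countably many measurements with the following property. For infinitely many $M$, every window policy of length $M$ has $\limsup_qR_q\ge\delta_M/M$.
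\item[(ii)] There is a model with $\mathbb X$ compact, $\mathbb Y$ and $\mathbb U$ finite, $\mathcal T$ and $Q$ continuous in total variation, and $c$ continuous, in which every window policy of every length has $\lim_qR_q=1/(2(1-\beta))$.
\end{itemize}
\end{theorem}

\begin{remark}
Our policies are randomized, are designed for the given model and prior, and are run from time $0$. The constant $C$ comes partly from a compactness argument and is not uniform in $\beta$. When the predictor is exponentially stable under all policies, \cite{MZY} gives a faster rate. The improvement here lies in the hypotheses.
\end{remark}

\subsection{Notation and Preliminaries}

Put $B=\|c\|_\infty/(1-\beta)$ and $\tilde\beta=\beta^K$. Total variation is normalized as an $L^1$ norm. The set $\mathcal P_\lambda$ of probability measures $\nu\ll\lambda$ is separable in this norm. We fix a Borel version of the one-step Bayes update and define $\Psi$ by iterating it. Then $\Psi$ does not depend on the policy, and it takes values in $\mathcal P_\lambda$ on nonempty strings.

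For a vector or matrix, $|\cdot|$ is the sum of the absolute values of the entries. The unit row vectors are $e_i$. For $v\ge0$ we write $\nm v=v/|v|$, with $\nm0=e_1$. The triangle inequality gives
\begin{equation}\label{norm}
|v|\,|\nm v-\nm{v'}|\le2|v-v'|.
\end{equation}
For nonnegative vectors with the same nonempty support, the Hilbert metric is $d_H(v,v')=\max_{i,j}\log\frac{v_iv'_j}{v'_iv_j}$, where $i,j$ range over the support. If $d_H(v,v')\le\epsilon$, then
\begin{equation}\label{hil}
e^{-\epsilon}\nm{v'}\le\nm v\le e^\epsilon\nm{v'},\qquad|\nm v-\nm{v'}|\le2\epsilon .
\end{equation}
Multiplication by a nonnegative matrix does not increase $d_H$, provided the images are nonzero. A matrix with all entries in $[a,b]\subset(0,\infty)$ has an image of diameter at most $\Delta=2\log(b/a)$. By Birkhoff's theorem \cite{Birkhoff}, it contracts $d_H$ by the factor $\tanh(\Delta/4)$.

\section{Supporting Results: Prescriptions, Incorrect Priors, and Slot Sets}

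A \emph{prescription} $a$ lists the Borel maps from private information to actions that the agents use during one period. Let
\[
V(\pi,a)=E^a_\pi\Big[\sum_{t<K}\beta^tc(x_t,\mathbf u_t)+\tilde\beta J(\Psi(\pi,\omega_0))\Big].
\]
The first two lemmas are standard.

\begin{lemma}\label{select}
For each $\epsilon>0$ there is a Borel map $\mathsf a$ from $\mathcal P_\lambda$ to a countable set of prescriptions such that
\[
V(\pi,\mathsf a(\nu))-J(\pi)\le2B(\|\pi-\nu\|_{TV}+2\epsilon)\qquad(\pi,\nu\in\mathcal P_\lambda).
\]
\end{lemma}

\pf The cost of a fixed policy is $B$-Lipschitz in the prior, and hence so is $J$. Let $(\nu_i)$ be dense in $\mathcal P_\lambda$.

We claim that $V(\pi,a)$ is the infimum of the costs of the policies that begin with $a$. Conditioning on $\omega_0$ shows that no such policy costs less. To approach $V(\pi,a)$, continue with a nearly optimal policy for the first $\nu_i$ that is close to $\Psi(\pi,\omega_0)$. Consequently $V(\cdot,a)$ is $B$-Lipschitz and $J=\inf_aV(\cdot,a)$.

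Choose $a_i$ with $V(\nu_i,a_i)\le J(\nu_i)+2B\epsilon$, and let $\mathsf a(\nu)=a_i$ for the first $i$ with $\|\nu-\nu_i\|_{TV}<\epsilon$. The two Lipschitz bounds give the result. \qed

\begin{lemma}\label{two}
For any policy, priors $\nu,\nu'$ and data string $\omega$ of fixed length, $E_\nu\|\Psi(\nu,\omega)-\Psi(\nu',\omega)\|_{TV}\le2\|\nu-\nu'\|_{TV}$.
\end{lemma}

\pf The left side is the distance between $P_\nu(d\omega)\Psi(\nu,\omega)(dx)$ and $P_\nu(d\omega)\Psi(\nu',\omega)(dx)$. Markov kernels do not increase total variation, so each of these measures is within $\|\nu-\nu'\|_{TV}$ of $P_{\nu'}(d\omega)\Psi(\nu',\omega)(dx)$. \qed

Let $r\ge1$ and let $p>r+3$ be prime. For $m\in\mathbb F_p^r$ and $\sigma\in\mathbb F_p$, define
\[
f_{m,\sigma}(X)=X^{r+3}+\sum_{j=1}^rm(j)X^{j+1}+\sigma X,\qquad
D(m,\sigma)=\{pi+f_{m,\sigma}(i):1\le i\le p-1\},
\]
where the values of $f_{m,\sigma}$ are represented in $\{0,\dots,p-1\}$. Thus $D(m,\sigma)$ consists of $p-1$ integers in $[0,p^2)$. The next lemma is proved in the Appendix.

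\begin{lemma}\label{slots}
(i) Given $m$ and an integer $j$, at most one $\sigma$ satisfies $j\in D(m,\sigma)$.

(ii) If $s\in\mathbb Z$ and $(s,m)\ne(0,m')$, then $s+D(m,\sigma)$ and $D(m',\sigma')$ have at most $2(r+2)$ common points.
\end{lemma}

\section{Sliding Memory Policies with a Register and Their Near Optimality}

We first generalize the bound of \cite{MZY}. The estimate $\Psi(\pi^*,I^M_q)$ is replaced by an estimate that may also use a finite register, and it needs to be accurate only under policies that occasionally explore.

\subsection{Estimators with a finite register}

Fix $M$ and $\ell$, and let $M_1=\lfloor M/2\rfloor$.

\begin{definition}
A \emph{schedule} is a deterministic set $\mathcal E$ of periods whose maximal runs, called \emph{bursts}, have length $\ell$, and such that any $M_1$ consecutive periods contain a complete burst. An \emph{exploring policy} is a KSPISP policy together with a schedule $\mathcal E$, such that the actions are independent and uniform during $\mathcal E$ and the policy is deterministic elsewhere.
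\end{definition}

\begin{definition}
An \emph{estimator} consists of a finite set $\mathbb M$, a point $m_0\in\mathbb M$, and Borel maps $F$ and $\Pi$ defining
\[
m_{q+1}=F(m_q,\omega_q,1_{\{q\in\mathcal E\}}),\qquad\hat\pi_q=\Pi(m_q,I_q^{M_1})\in\mathcal P_\lambda .
\]
Its \emph{error} $\hat L$ is the supremum of $E\|\pi_q-\hat\pi_q\|_{TV}$ over all $q$ and all exploring policies.
\end{definition}

\begin{theorem}\label{register}
For all integers $k,\ell\ge1$ there are constants $C_0$ and $M_0$, depending only on $k$ and $\ell$, with the following property. If $M\ge M_0$ and an estimator has $|\mathbb M|\le M^k$, then some stationary policy $\gamma$ with window length $M$ satisfies
\[
\sup_qR_q(\gamma)\le\frac{2B}{1-\tilde\beta}\Big(\hat L+\frac{C_0}{M}\Big).
\]
\end{theorem}

The register must be recovered from the window with no error at all, since an error could persist forever. There are two obstacles. A deliberate change of action is recognizable only to someone who already knows the register, and there is no clock that marks where a message starts. Agent 1 will therefore act so as to refute every incorrect reading of the window.

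\subsection{Proof of Theorem \ref{register}}

By Bertrand's postulate there is a prime $p$ with $M/48\le p^2\le M/12$. For large $M$ we have $M\le p^3$, so we may regard $\mathbb M$ as a subset of $\mathbb F_p^r$ with $r=3k$. Set
\[
n=2p^2,\quad\vartheta=p^{-1/2},\quad\Lambda=4(r+2)+2(\ell+1),\quad\kappa=4(r+10)+2\Lambda,\quad G=\Big\lfloor\frac{p-1}{2\kappa}\Big\rfloor .
\]
Note that $3n\le M_1$. We take $M_0$ so large that $p\ge48$, $G\ge1$ and
\begin{equation}\label{large}
p^{r+9}(1-\vartheta/2)^{(p-1)/2}<\vartheta^\Lambda,\qquad p^{r+9}(2\vartheta)^\kappa<\vartheta^\Lambda .
\end{equation}
The second inequality follows from $2\vartheta\le p^{-1/4}$.

The \emph{nominal prescription} is $a_q=\mathsf a(\hat\pi_q)$, with $\mathsf a$ from Lemma \ref{select} for $\epsilon=1/M$. Let $v_q$ be the action that it assigns to Agent 1 at time $qK$, given $y^1_{qK}$. Agent 1 \emph{deviates} in period $q$ if it plays instead the successor of $v_q$ in a fixed cyclic order of $\mathbb U^1$. Steps 1--4 treat a policy that has access to the whole record and to the time. Step 5 implements it with a window.

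\emph{Step 1: Hypotheses.} A \emph{hypothesis} is a tuple $H=(s,m,\sigma,\sigma',\tau,\tau')$, where $s\ge0$ is a period, $m\in\mathbb M$, $\sigma,\sigma'\in\mathbb F_p$, and $\tau,\tau'\in\{p^2,\dots,n-\ell-1\}$. Run the estimator on the actual data over $[s,s+2n)$, starting from $m^H_s=m$, as if the bursts were the $\ell$ periods after $s+\tau$ and the $\ell$ periods after $s+n+\tau'$. This yields register values $m^H_q$ and nominal actions $v^H_q$. Let
\[
D^H=\big(s+D(m,\sigma)\big)\cup\big(s+n+D(m^H_{s+n},\sigma')\big).
\]
At time $qK$, Agent 1 can compute $v^H_q$ and decide whether $q\in D^H$. We call $H$ \emph{accepted} if $u^1_{qK}\ne v^H_q$ for at most $2(\ell+1)$ periods $q\in[s,s+2n)\setminus D^H$.

\emph{Step 2: The policy.} Divide the periods into blocks $[b,b+n)$ with $b\in n\mathbb Z_+$. For each block, Agent 1 draws a \emph{seed} with independent uniform components
\[
\sigma_b\in\mathbb F_p,\qquad\tau_b\in\{p^2,\dots,n-\ell-1\},\qquad\xi_1,\dots,\xi_\kappa\in\{1,\dots,G\}.
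\]
The \emph{slots} of the block are the periods in $b+D(m_b,\sigma_b)$, all of which lie in its first half. The \emph{rivals} are the hypotheses with $b-n<s\le b$ and $(s,m)\ne(b,m_b)$. There are at most $np^{r+6}\le p^{r+9}$ of them.

A rival $H$ is \emph{struck} at a slot $q$ if $q\in D^H$ or $u^1_{qK}\ne v^H_q$. Each rival starts the block with weight $1$, and each strike multiplies its weight by $\vartheta$. A slot is \emph{open} if the rivals that would be struck by the action $v_q$ have weight strictly less than $\vartheta$ times the current total weight.

All agents follow the nominal prescription, with two exceptions.
\begin{itemize}
\item[(a)] For $i=1,\dots,\kappa$, Agent 1 deviates at the open slot of rank $(i-1)G+\xi_i$ in the block, if there is one.
\item[(b)] Agent 1 deviates in period $b+\tau_b$. During the next $\ell$ periods, all agents draw their actions independently and uniformly.
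\end{itemize}
The other agents recognize (b) from the shared data, as the first deviation in the second half of the block. Given all the seeds, this is an exploring policy, because any $M_1$ consecutive periods contain a block.

\emph{Step 3: No rival is accepted.} The total weight never increases. At a slot that is not open, it is multiplied by at most $1-\vartheta(1-\vartheta)\le1-\vartheta/2$. A deviation at an open slot strikes every rival that $v_q$ would have spared, so it multiplies the total weight by at most $2\vartheta$.

Either all $\kappa$ deviations in (a) occur, or fewer than $\kappa G\le(p-1)/2$ slots are open. In the second case at least $(p-1)/2$ slots are not open. By \eqref{large}, the final total weight is less than $\vartheta^\Lambda$ in both cases. Hence every rival is struck more than $\Lambda$ times.

A rival has $(s-b,m)\ne(0,m_b)$ and $s+n-b\ne0$. By Lemma \ref{slots}(ii), at most $4(r+2)$ slots belong to $D^H$. So more than $2(\ell+1)$ strikes are mismatches outside $D^H$, and $H$ is not accepted.

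Every $s\ge0$ lies in $(b-n,b]$ for one block start $b$. It follows that
\begin{equation}\label{decode}
\text{every accepted hypothesis has }s\in n\mathbb Z_+\text{ and }m=m_s .
\end{equation}
Conversely, $(b,m_b,\sigma_b,\sigma_{b+n},\tau_b,\tau_{b+n})$ is accepted, since only (b) causes mismatches outside its set $D^H$.

\emph{Step 4: The loss.} Let $\mathcal D_q$ be the event that (a) or (b) applies in period $q$. In the second half of a block, $P(\mathcal D_q)\le(\ell+1)/(p^2-\ell)$.

Now let $q$ be in the first half. Since $\sigma_b$ is independent of $m_b$, Lemma \ref{slots}(i) shows that $q$ is a slot with probability at most $1/p$. Fix $i$, and consider the run with the same noise and seeds in which the deviations $i,\dots,\kappa$ of this block are omitted. This run does not depend on $\xi_i$, and it agrees with the actual run until the $i$th deviation. If that deviation occurs at $q$, then $q$ is the open slot of rank $(i-1)G+\xi_i$ in the modified run. This happens for at most one value of $\xi_i$. Hence $P(\mathcal D_q)\le\kappa/(pG)$. In both halves, $P(\mathcal D_q)\le C_1/M$ with $C_1$ depending only on $k$ and $\ell$.

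By telescoping, $R_q=\sum_{j\ge0}\tilde\beta^jE[W_{q+j}-J(\pi_{q+j})]$, where
\[
W_q=\sum_{j<K}\beta^jc(x_{qK+j},\mathbf u_{qK+j})+\tilde\beta J(\pi_{q+1}),\qquad|W_q|\le B .
\]
Replaying period $q$ under $a_q$ with the same noise changes $W_q$ only on $\mathcal D_q$. Also, $a_q$ is a function of $\omega_{[0,q-1]}$. Therefore
\[
E[W_q-J(\pi_q)]\le E[V(\pi_q,a_q)-J(\pi_q)]+2BP(\mathcal D_q)\le2B\Big(\hat L+\frac{2+C_1}{M}\Big).
\]
The last inequality uses Lemma \ref{select} and conditioning on the seeds. This gives the asserted bound.

\emph{Step 5: Stationary implementation.} If $q<M$, the window is the whole record, and its length gives $q$. Let $q\ge M$. The agents test all hypotheses with $q-3n<s\le q-2n$. These tests use only $\omega_{[s-M_1,s+2n-1]}$, which lies in the window, and they refer only to positions within the window. Exactly one such $s$ is a block start. By Step 3, the tests identify its position and the value $m_s$.

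Running forward from $s$, the agents recover the register, the nominal actions and the bursts up to the present. The current block starts at $s+2n$, so the data needed for its rivals are also in the window. Apart from the seed and the private information, everything used in Step 2 is thus a fixed function of $I^M_q$.

It remains to dispense with remembering the seed, which we do as in Kuhn's theorem \cite{Kuhn}. At time $qK$, outside bursts, Agent 1 considers the seeds that would have produced its earlier first-step actions in the block, bursts excluded, on the observed data. It draws one of them uniformly and plays the action that this seed dictates. Along any data string, the resulting action probabilities telescope to the fraction of all seeds that are consistent with the string. This is also their probability in Step 2. The joint law of states, measurements and actions is therefore unchanged. On windows that cannot occur, the agents act arbitrarily. \qed

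\subsection{Proof of Theorem \ref{single}}

For $q<M_1$, let $\hat\pi_q=\Psi(\mu,I_q^{M_1})=\pi_q$. For $q\ge M_1$, let $s\ge q-M_1$ be the first period of the latest completed burst, and let $\hat\pi_q=\Psi(\pi^*,\omega_{[s,q-1]})$. To find $q-s$, the register keeps the last burst indicator and the ages of the last two burst starts, truncated at $M_1$. It has at most $M^3$ values for large $M$.

At period $s+\ell$, the predictor started from $\pi^*$ has expected error at most $\varepsilon_\ell$. Lemma \ref{two}, applied conditionally from that period on, gives $\hat L\le2\varepsilon_\ell$. Theorem \ref{register} now proves the claim for large $M$. The remaining values of $M$ are covered by enlarging $C_\ell$, since $R_q\le2B$. \qed

\section{Tracking an Unstable Predictor with a Finite Register}

\begin{theorem}\label{track}
Under Assumption \ref{mix}, there are $k$, $\ell$ and $C$ such that for all large $M$ some estimator has $|\mathbb M|\le M^k$ and $\hat L\le C/M$.
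\end{theorem}

Together with Theorem \ref{register} and the bound $R_q\le2B$ for small $M$, this proves Theorem \ref{main}.

Without stability, the errors of a quantized Bayes recursion may accumulate. We avoid this by writing the predictor as a mixture of at most $d$ components. Each component forgets everything about the distant past except its support, which can be tracked exactly. The mixture weights converge, so they can be computed once and then frozen.

\subsection{Matrix representation and aligning words}

Adding a component with $\phi_j\equiv0$ if necessary, assume that $\mu=\lambda_1$. Generate the state through an index process: $\iota_0=1$, $x_t\sim\lambda_{\iota_t}$, and $\iota_{t+1}=j$ with probability $\phi_j(x_t,\mathbf u_t)$. Let $\psi=d^{-1}\sum_i\lambda_iQ$, and define nonnegative matrices by
\[
A(\mathbf y,\mathbf u)_{ij}\,\psi(d\mathbf y)=\int\lambda_i(dx)\,Q(d\mathbf y|x)\,\phi_j(x,\mathbf u).
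\]
After deleting a $\psi$-null set from $\mathbb Y$, we may assume the following for every $\mathbf y$.
\begin{itemize}
\item The row sums of $A(\mathbf y,\mathbf u)$ are at most $d$ and do not depend on $\mathbf u$. Each has $\psi$-integral one.
\item The tuple $(A(\mathbf y,\mathbf u))_{\mathbf u}$ lies in the topological support of its law under $\psi$.
\item The pattern of zeros of this tuple has positive $\psi$-probability.
\end{itemize}

A \emph{word} $w$ is a finite string of letters $(\mathbf y,\mathbf u)$, and $A_w$ is the corresponding product. Let $A_{s,t}$ be the product for the letters at times $s,\dots,t-1$, and let $\mathcal F_t$ be generated by the letters before time $t$.

Given $\mathcal F_s$, let $\bar P$ be the law of the later letters when the policy is continued and the measurements are i.i.d.\ with law $\psi$. Let $P_\nu$ be the actual law when $\iota_s\sim\nu$. Under $P_\nu$, the letters in $[s,t)$ have density $|\nu A_{s,t}|$ with respect to $\bar P$, and the posterior of $\iota_t$ is $\nm{\nu A_{s,t}}$. In particular,
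\[
\pi_q=\sum_iz_{qK}(i)\lambda_i,\qquad z_t=\nm{e_1A_{0,t}} .
\]
It suffices to approximate $z_t$.

For a set $S$ of indices, let $Sw=\{j:(A_w)_{ij}>0\text{ for some }i\in S\}$. Draw an edge $i\to j$ if some letter has a positive $(i,j)$ entry. An index is \emph{recurrent} if it belongs to a closed communicating class of this graph. A nonempty set of the form $\{i\}w$, with $i$ recurrent, is \emph{basic}. Nonempty images of basic sets are basic.

A word $v$ \emph{aligns} $S$ if $\{i\}v\in\{\emptyset,Sv\}$ for all $i\in S$. If $v$ aligns $S$, or if $v'$ aligns $Sv$, then $vv'$ aligns $S$.

\begin{lemma}\label{align}
If $S$ is basic and $i\in S$, then some word $v$ aligns $S$ and has $\{i\}v\ne\emptyset$.
\end{lemma}

\pf The set $S$ lies in a closed class. Let $S_0=\{i_0\}w_0$ be a basic subset of this class with the largest cardinality. Let $S'$ be any basic subset of the class, and let $j\in S'$. Choose $w$ with $i_0\in\{j\}w$. Then $S_0\subset\{j\}ww_0\subset S'ww_0$, and maximality makes the three sets equal.

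Now go through the elements of $S$, beginning with $i$. If the image of the current element under the word built so far is nonempty, pick $j$ in that image and append the corresponding $ww_0$. The element then has the same image as $S$, and this remains so under every extension. Empty images stay empty, and the image of $S$ after each appended word is $S_0\ne\emptyset$. \qed

Probability vectors $\nu,\nu'$ are \emph{equivalent}, written $\nu\equiv\nu'$, if $|\nu A_w|=|\nu'A_w|$ for all words $w$. Two basic sets are \emph{matched} if they are exactly the supports of two equivalent vectors. Every basic set is matched with itself. The images of matched sets under a word are either both empty or matched.

\begin{lemma}\label{ell}
There is $\ell\ge d$ with the following properties.
\begin{itemize}
\item[(i)] If $|\nu A_v|=|\nu'A_v|$ for almost every word $v$ of length $\ell$, with i.i.d.\ $\psi$ measurements and uniform actions, then $\nu\equiv\nu'$.
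\item[(ii)] Let $\nu\equiv\nu'$ have supports contained in basic sets $S,S'$, and let $\nu_i>0$. Then some word $v$ of length $\ell$ aligns both sets, has $\{i\}v\ne\emptyset$, and makes $Sv$ and $S'v$ matched.
\end{itemize}
\end{lemma}

\pf (i) Integrating out the last letters gives the identity almost everywhere for all lengths up to $\ell$. Both sides are continuous in the matrices, so it holds for every such word. The spaces $\operatorname{span}\{A_w\mathbf1:w\text{ has length at most }j\}$ increase with $j$, and they are constant as soon as two consecutive ones agree. They are therefore constant for $j\ge d$, which proves (i) for any $\ell\ge d$.

(ii) Take $v_1$ from Lemma \ref{align} for $(S,i)$. Then $\nu A_{v_1}\ne0$, and hence $\nu'A_{v_1}\ne0$. Pick $j$ in the support of the latter, and take $v_2$ from Lemma \ref{align} for $(S'v_1,j)$. The word $v=v_1v_2$ aligns both sets, and $|\nu A_v|=|\nu'A_v|>0$. Since $\{i\}v_1=Sv_1$, we have $\{i\}v=Sv\ne\emptyset$.

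Lemma \ref{align} has only finitely many instances, so these words have bounded length. Every index has an outgoing edge, so they can be extended to a common length $\ell\ge d$ with $\{i\}v\ne\emptyset$. Finally, $\nm{\nu A_v}\equiv\nm{\nu'A_v}$, and by alignment their supports are $Sv$ and $S'v$. \qed

We fix this $\ell$ and use only the first $\ell$ time steps of each burst. Below, $C<\infty$ and $\rho\in(0,1)$ depend only on the model and may increase from line to line. All estimates hold for every exploring policy.

\subsection{Stability of the components and convergence of the weights}

From any index, a recurrent index can be reached along fewer than $d$ edges, each of which has positive probability under uniform actions. The recurrent indices are never left. Hence, if $[0,s)$ contains $h$ bursts,
\begin{equation}\label{rec}
P(\iota_s\text{ is not recurrent})\le\rho^h .
\end{equation}

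\begin{lemma}\label{forget}
Let $S,S'$ be matched, let $\nu$ be supported in $S$, and let $[s,t)$ contain $h\ge1$ bursts. With $P_\nu$-probability at least $1-C\rho^h$, the images of $S$ and $S'$ at time $t$ are nonempty and
\[
d_H(\xi A_{s,t},\xi'A_{s,t})\le C\rho^h
\]
for all $\xi,\xi'\ge0$ that both have support $S$ or both have support $S'$.
\end{lemma}

\pf Almost surely the image of $S$ stays nonempty, so the two images stay matched. Call a word $v$ of length $\ell$ \emph{good} for a pair of sets if it aligns both and all nonzero entries of $A_v$ are at least $\eta$.

Fix a matched pair and an index $i$ in its first set. The words whose letters have the same zero patterns as the word in Lemma \ref{ell}(ii) have positive $P_{e_i}$-probability in a burst. There are finitely many pairs and indices. So for some $\eta>0$, each burst is good for the current pair with conditional probability at least $\eta$. The number $g$ of good bursts satisfies $E_\nu2^{-g}\le(1-\eta/2)^h$, which gives $P_\nu(g\le\eta h/2)\le(2/e)^{\eta h/2}$.

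Restricted to the rows of either current set, the matrix of a good word consists of a block with entries in $[\eta,d^\ell]$, together with zero rows and columns. By Birkhoff's theorem, the distance after $g\ge1$ good bursts is at most $\Delta\tanh(\Delta/4)^{g-1}$, where $\Delta=2\log(d^\ell/\eta)$. \qed

Fix a time $s$. For $t\ge s$, let $\mathcal L^i_t=|e_iA_{s,t}|$ and let $S^i_t$ be the support of $e_iA_{s,t}$. The next lemma says that two recurrent indices are soon either distinguished or matched.

\begin{lemma}\label{dich}
If $i,j$ are recurrent and $[s,t)$ contains $h$ bursts, then
\[
\bar E\Big[\sqrt{\mathcal L^i_t\mathcal L^j_t}\;1_{\{S^i_t,S^j_t\text{ not matched}\}}\Big]\le\rho^h .
\]
\end{lemma}

\pf By the Cauchy--Schwarz inequality, $(\mathcal L^i_t\mathcal L^j_t)^{1/2}$ is a $\bar P$-supermartingale. This remains true with the indicator, because a matched pair stays matched until both likelihoods vanish.

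Over one burst, the conditional expectation is multiplied by a factor of the form
\[
\bar E\Big[\sqrt{|\nu A_v|\,|\nu'A_v|}\;1_{\{Sv,S'v\text{ not matched}\}}\Big]\le1,
\]
where $S,S'$ are basic and $\nu,\nu'$ are probability vectors supported in them. Suppose that this factor equals one. Equality in the Cauchy--Schwarz inequality and Lemma \ref{ell}(i) give $\nu\equiv\nu'$. Take the word from Lemma \ref{ell}(ii). The words with the same letter patterns have positive probability, and on them the square root is positive while the indicator vanishes. This is a contradiction.

The factor is continuous in $(\nu,\nu')$ on the product of the two closed simplices, and there are finitely many pairs $(S,S')$. Its maximum is therefore less than one. \qed

\begin{lemma}\label{freeze}
For $t\ge s$, let $\alpha_t(i)=P(\iota_s=i\,|\,\mathcal F_t)$. If $[0,s)$ contains $h\ge1$ bursts and $[s,t)$ contains $2h$ bursts, then $E|\alpha_{t'}-\alpha_t|\le C\rho^h$ for all $t'\ge t$.
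\end{lemma}

\pf We have $|\alpha_{t'}-\alpha_t|\le\sum_{i,j}X_{ij}$, where $X_{ij}=|\alpha_{t'}(i)\alpha_t(j)-\alpha_t(i)\alpha_{t'}(j)|$. Since $\alpha$ is a martingale,
\begin{equation}\label{mart}
E[X_{ij}|\mathcal F_t]\le2\alpha_t(i)\alpha_t(j).
\end{equation}
If $i$ or $j$ is not recurrent, then $EX_{ij}\le2\rho^h$ by \eqref{rec}. Let both be recurrent. Choose $t_0$ so that $[s,t_0)$ and $[t_0,t)$ each contain $h$ bursts. We split the sample space into three events in $\mathcal F_t$.

Let $U_1$ be the event that $S^i_{t_0}$ and $S^j_{t_0}$ are not matched. Given $\mathcal F_s$, the letters in $[s,t)$ have density $\mathcal L_t=\sum_lz_s(l)\mathcal L^l_t$ with respect to $\bar P$, and $\alpha_t(i)=z_s(i)\mathcal L^i_t/\mathcal L_t$. By \eqref{mart}, the supermartingale property and Lemma \ref{dich},
\[
E[X_{ij}1_{U_1}|\mathcal F_s]\le2E\big[\sqrt{\alpha_t(i)\alpha_t(j)}\,1_{U_1}\big|\mathcal F_s\big]\le2\bar E\Big[\sqrt{\mathcal L^i_t\mathcal L^j_t}\,1_{U_1}\Big]\le2\rho^h .
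\]

Let $U_2$ be the event that the two sets are matched but the conclusion of Lemma \ref{forget} fails for them on $[t_0,t)$. Given $\mathcal F_{t_0}$ and $\iota_s=i$, the law of $\iota_{t_0}$ is supported in $S^i_{t_0}$. Hence \eqref{mart} gives
\[
E[X_{ij}1_{U_2}]\le2P(\iota_s=i,\,U_2)\le C\rho^h .
\]

On the remaining event, choose $\nu\equiv\nu'$ with supports $S^i_{t_0}$ and $S^j_{t_0}$. With $\epsilon=C\rho^h$,
\[
d_H(e_iA_{s,t},\nu A_{t_0,t})\le\epsilon,\qquad d_H(e_jA_{s,t},\nu'A_{t_0,t})\le\epsilon .
\]
The vectors $\nm{\nu A_{t_0,t}}$ and $\nm{\nu'A_{t_0,t}}$ are equivalent. By \eqref{hil}, the ratios $\mathcal L^i_{t'}/\mathcal L^i_t$ and $\mathcal L^j_{t'}/\mathcal L^j_t$ are within a factor $e^{2\epsilon}$ of each other, whatever the later letters are. The same is then true of the two products in $X_{ij}$. Both lie in $[0,1]$, so $X_{ij}\le2\epsilon$. \qed

\subsection{Proof of Theorem \ref{track}}

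Let $h=\lceil\log M/\log(1/\rho)\rceil$ and $T=2hMK$. Each \emph{epoch} $[jT,(j+1)T)$ contains $2h$ bursts. We have $\rho^h\le1/M$, and $T\le M^2$ for large $M$.

\emph{Rounding.} For a nonzero $d\times d$ matrix $Y\ge0$, let $\Gamma(Y)=\lceil M^3Y/|Y|\rceil$, taken entrywise, and let
\[
\operatorname{rd}(Y)=|Y|\,\Gamma(Y)/|\Gamma(Y)|,\qquad\operatorname{rd}(0)=0 .
\]
Rounding preserves the norm and the zero pattern. Since $|\Gamma(Y)|\le M^3+d^2$, it satisfies $\operatorname{rd}(Y)\ge(1-d^2/M^3)Y$. For an epoch starting at $s$, define
\[
\hat A_{s,s}=I,\qquad\hat A_{s,t+1}=\operatorname{rd}\big(\hat A_{s,t}A(\mathbf y_t,\mathbf u_t)\big)\quad(s\le t<s+T).
\]
Then $\hat A_{s,t}\ge(1-d^2/M)A_{s,t}$ and $\bar E|\hat A_{s,t}|=\bar E|A_{s,t}|=d$. Consequently
\[
\bar E|A_{s,t}-\hat A_{s,t}|=2\bar E|(A_{s,t}-\hat A_{s,t})^+|\le2d^3/M .
\]
For $s+T<t\le s+2T$, put $\hat A_{s,t}=\hat A_{s,s+T}\hat A_{s+T,t}$. The inequality
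\begin{equation}\label{prod}
|YY'-\hat Y\hat Y'|\le|Y-\hat Y||Y'|+|\hat Y||Y'-\hat Y'|
\end{equation}
and conditioning at time $s+T$ give the bound $4d^4/M$ for these products. By \eqref{norm}, for every probability vector $\nu$,
\begin{equation}\label{round}
E_\nu|\nm{\nu A_{s,t}}-\nm{\nu\hat A_{s,t}}|\le8d^4/M\qquad(s\le t\le s+2T).
\end{equation}

\emph{The estimator.} For $t<2T$, let $\hat z_t=\nm{e_1\hat A_{0,t}}$. Its error is bounded by \eqref{round}.

For $t\ge2T$, let $s=(\lfloor t/T\rfloor-1)T$ be the start of the previous epoch. Let $\nu^i$ be uniform on the support of $e_iA_{T,s}$, or zero if that support is empty. Define
\[
\hat\alpha=\Big\langle\big((e_1\hat A_{0,T})_i\,|e_i\hat A_{T,2T}|\big)_{i\le d}\Big\rangle,\qquad
\hat z_t=\sum_i\hat\alpha(i)\,\nm{\nu^i\hat A_{s,t}} .
\]
In all cases, set $\hat\pi_q=\sum_i\hat z_{qK}(i)\lambda_i$.

These formulas need each rounded matrix only up to a positive scalar. It can therefore be stored, and updated, as a matrix with entries in $\{0,\dots,M^3\}$. The register holds four such matrices, for the first, second, previous and current epochs. It also holds $t\bmod T$, the number $\min(\lfloor t/T\rfloor,2)$, and the zero pattern of $A_{T,s}$. When $s$ advances, this pattern is updated exactly from the matrix that is being discarded, because rounding preserves zeros. Thus
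\[
|\mathbb M|\le3T\,2^{d^2}(M^3+1)^{4d^2}\le M^{12d^2+3}
\]
for large $M$.

\emph{The error for $t\ge2T$.} Let $\alpha_t(i)=P(\iota_T=i|\mathcal F_t)$. Since $z_t=\sum_i\alpha_t(i)\nm{e_iA_{T,t}}$,
\begin{equation}\label{split}
E|z_t-\hat z_t|\le E|\alpha_t-\alpha_{2T}|+E|\alpha_{2T}-\hat\alpha|+E\big|\nm{e_{\iota_T}A_{T,t}}-\nm{\nu^{\iota_T}\hat A_{s,t}}\big| .
\end{equation}
The first term is at most $C/M$ by Lemma \ref{freeze}.

For the second term, $\alpha_{2T}$ is given by the formula for $\hat\alpha$ with exact matrices. The norm of its unnormalized vector is the density $|e_1A_{0,2T}|$, and the difference of the two unnormalized vectors is bounded by the right side of \eqref{prod}. By \eqref{norm}, this term is at most $8d^4/M$.

In the third term, nonrecurrent values of $\iota_T$ contribute at most $2/M$ by \eqref{rec}. Condition on $\mathcal F_s$ and on a recurrent value $\iota_T=i$. Then $\iota_s$ has law $\xi=\nm{e_iA_{T,s}}$, which has the same basic support as $\nu^i$. Since $t-s\ge T$, Lemma \ref{forget} and \eqref{hil} give
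\[
E_\xi|\nm{\xi A_{s,t}}-\nm{\nu^iA_{s,t}}|\le C/M .
\]
Moreover $\xi\le d\nu^i$, so $P_\xi\le d\,P_{\nu^i}$, and \eqref{round} gives
\[
E_\xi|\nm{\nu^iA_{s,t}}-\nm{\nu^i\hat A_{s,t}}|\le8d^5/M .
\]
Thus \eqref{split} is at most $C/M$, uniformly in $t$ and in the exploring policy. \qed

\section{Examples: Sharpness of the Rate and of the Hypotheses}

We now prove Theorem \ref{sharp}. In both examples $N=K=1$, $\mathbb U=\{0,1\}$, and the actions do not affect the state.

\subsection{Example I: no rate faster than $1/M$}

For $j\ge2$, choose increasing integers $M_j\ge2^j$ with $\delta_{M_j}\le8^{-j}/24$. Let $w_j=1/(2M_j)$ for $j\ge2$, and let $w_1=1-\sum_{j\ge2}w_j>0$.

The state is $(\theta,\zeta_t)\in\{0,1\}\times\{*,0,1\}$, where $\theta$ is constant and $\zeta_0=*$. We specify the joint law of states and measurements, from which $\mu$, $\mathcal T$ and $Q$ are obtained by conditioning.
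\begin{itemize}
\item For $j\ge1$ and $\sigma=\pm1$, we have $y_0=(2+\sigma)4^{-j}$ with probability $2^{-j-1}$. Given $y_0$, $\theta$ is Bernoulli with mean $y_0$.
\item The pairs $(y_t,\zeta_t)$, $t\ge1$, are i.i.d.\ and independent of $(y_0,\theta)$. We have $y_t=2\cdot4^{-i}$ with probability $w_i$. Given $y_t$, $\zeta_t$ is Bernoulli with mean $y_t$.
\end{itemize}
The cost is zero if $\zeta=*$. Otherwise action $0$ costs $\theta$ and action $1$ costs $\zeta$.

At a time $t\ge1$, the optimal action is $1_{\{y_t<y_0\}}$. Call the other action an \emph{error}. Its excess conditional cost is $|y_t-y_0|\ge4^{-j}/2$. Given $j$, the optimal action depends on $\sigma$ exactly when $y_t=2\cdot4^{-j}$. Call such a time a \emph{query}. If $\eta_t$ is the conditional probability of an error at time $t$ given $j$, then
\begin{equation}\label{low}
R_t\ge8^{-j}\eta_t/2 .
\end{equation}

Fix $j\ge2$, $M=M_j$ and $t>M$. Run two copies of a window policy, one for each value of $\sigma$, with the same $y_1,y_2,\dots$ and the same randomization. Suppose that during $[t-M,t-1]$ there is no query and neither copy errs. Then the two windows at time $t$ coincide. If $t$ is a query, which happens independently with probability $w_j$, one of the copies errs. Hence
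\[
2\eta_t\ge w_j\Big((1-w_j)^M-2\sum_{s=t-M}^{t-1}\eta_s\Big).
\]
Since $(1-w_j)^M\ge1/2$, the number $\bar\eta=\limsup_t\eta_t$ satisfies $2\bar\eta\ge1/(4M)-\bar\eta$. So $\bar\eta\ge1/(12M)$, and \eqref{low} gives $\limsup_tR_t\ge8^{-j}/(24M)\ge\delta_M/M$. This proves Theorem \ref{sharp}(i). \qed

\begin{remark}
In this model $\Psi(\pi^*,I^M_t)$ does not depend on past actions. Neither does the policy of \cite{MZY}, if ties are broken without reference to them. For $t>M$ its action is then independent of $\sigma$, and \eqref{low} with $j=1$ gives $R_t\ge w_1/32$, for every $M$ and every $\pi^*$. Theorem \ref{main} gives $C/M$ for the same model.
\end{remark}

\subsection{Example II: failure on a compact state space}

The state is $(\theta,s,o)$. Here $\theta$ is a bit, $s$ is a stack in the one-point compactification $\{0,1\}^*\cup\{\infty\}$ of the finite binary strings, and $o\in\{0,1,\mathsf{pop},\mathsf{clear}\}$ is the last operation. The operations $0$ and $1$ push that bit. The operation $\mathsf{pop}$ removes the top bit, if there is one, and adds it to $\theta$ modulo $2$. The operation $\mathsf{clear}$ empties the stack.

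From a stack of length $l\le\infty$, each of $0$, $1$ and $\mathsf{pop}$ is applied with probability $2^{-l-2}$, and $\mathsf{clear}$ is applied otherwise. The measurement is $o$, the cost is $1_{\{u\ne\theta\}}$, and $x_0=(0,\emptyset,\mathsf{clear})$. The continuity requirements hold because the probability of $\mathsf{clear}$ tends to one as $l\to\infty$. The measurement history determines the state, so $J(\pi_q)=0$.

Consider a window policy, and fix the value of its randomization. The variable $O_t=(I^M_t,y_t)$ takes at most $8^{M+1}$ values. It determines $u_t$, and $O_{t+1}$ is a function of $t$, $O_t$ and $y_{t+1}$. Let
\[
\Theta_t=\sum_{s,O}\big|E[(-1)^{\theta_t}1_{\{s_t=s,\,O_t=O\}}]\big|\le1,\qquad r=3M+4 .
\]

Start from any $(s,O)$ at time $t$, clear the stack, and push $r$ bits. Since $2^r>8^{M+1}$, two different strings lead to the same value of $O_{t+r+1}$. In both cases, pop down to and including the first bit at which the strings differ, and then apply $\mathsf{clear}$ until $2r+2$ operations have been made.

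These two sequences of operations end at the same pair $(s',O')$, and they change $\theta$ by opposite parities. Each has probability at least $\eta=2^{-(r+2)(2r+2)}$. The law of the operations does not depend on $\theta$. Therefore the signed kernel
\[
E\big[(-1)^{\theta_{t+2r+2}-\theta_t}1_{\{s_{t+2r+2}=s',\,O_{t+2r+2}=O'\}}\,\big|\,s_t=s,\,O_t=O\big]
\]
propagates the expectations in $\Theta_t$, and its absolute row sums are at most $1-2\eta$. It follows that $\Theta_{t+2r+2}\le(1-2\eta)\Theta_t$.

Hence $|1-2P(u_t\ne\theta_t)|\le\Theta_t\to0$, uniformly in the fixed randomization. Thus $R_q\to1/(2(1-\beta))$, which proves Theorem \ref{sharp}(ii). \qed

\section{Conclusion}

For finite state models and finite mixture kernels, near optimality of the sliding memory pattern does not require predictor stability. Stationary window policies achieve a loss of order $1/M$ uniformly in time, and no faster rate holds for all such models. For general dominated kernels some condition is needed, and stability under uniformly random actions is sufficient. The policies constructed here use the model. Whether they can be learned from data remains open.

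\section{Appendix}

\subsection{Proof of Lemma \ref{slots}}

(i) The integer $j$ determines $i$ and $f_{m,\sigma}(i)$. Since $i\ne0$ in $\mathbb F_p$, these determine $\sigma$.

(ii) Write $s=pa+v$ with $0\le v<p$, and let $f=f_{m,\sigma}$ and $g=f_{m',\sigma'}$. A common point satisfies $s+pi+f(i)=pi'+g(i')$. Then $e=i'-i$ belongs to $\{a,a+1\}$, equals $a$ if $v=0$, and satisfies $|e|<p$. Moreover, $i$ is a root in $\mathbb F_p$ of
\[
g(X+e)-f(X)-v .
\]
This polynomial has degree at most $r+2$, and its coefficient of $X^{r+2}$ is $(r+3)e$. If it were the zero polynomial, we would have $e=0$, then $m=m'$ and $v=0$, and finally $a=0$. This contradicts $(s,m)\ne(0,m')$. Each of the two possible values of $e$ therefore accounts for at most $r+2$ common points. \qed

\end{document}
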